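# Kalman and Ritt theorems for Boolean control networks in nonsingular shift-register form

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the decompositions of a binary nonsingular feedback shift register with one input added to its feedback, regarded as a Boolean control network (BCN) with arbitrary outputs. First, every invariant partition of its states is shown to come from a factorization of its characteristic function. The maximum decomposition with respect to outputs therefore amounts to cancelling a greatest common factor, and it leaves an observable shift register. Second, all identities between two cascades of such registers are classified. After common parts are removed, each identity moves an affine register from one side of a factor to the other. Third, any two decompositions into indecomposable registers are shown to be connected by these exchanges and by complementation. In particular, the number and the lengths of the components are invariants. Finally, an example shows that this invariance fails for general reversible and controllable BCNs.

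## 1. Introduction

A linear control system can always be split into an observable part and an unobservable part. It can also be brought to a finest block-triangular form, whose block sizes are unique up to order. For a controllable system with one input, both facts can be read from polynomials. The first is the cancellation of poles against zeros, and the second is unique factorization.

Cheng, Li and Qi (2010) sought such a theory for Boolean control networks (BCNs) under regularity assumptions. Zou and Zhu (2014) removed these assumptions for the decomposition with respect to outputs, which they characterized by a common concolorous perfect equal vertex partition (CC-PEVP). They also found two departures from the linear theory: an unobservable BCN can be undecomposable, and a CC-PEVP of maximum order need not be unique. Li and Zhu (2020) described cascading forms by nested partitions. Liu and Zhu (2026) proved that the observable part can be split off exactly when the indistinguishability classes have equal sizes. These criteria belong to the partition method of Hartmanis and Stearns (1966). They do not say what the components are or how different decompositions are related.

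The practical example of Zou and Zhu (2014) is a shift register. Allowing an arbitrary nonsingular feedback in that example gives the nonlinear counterpart of the controller canonical form. A cascade of two such registers is again a register, and its characteristic function is the $*$-product of theirs (Green & Dimond, 1970; Mykkeltveit, Siu, & Tong, 1979). In symbolic dynamics this product is the composition of bipermutive block maps (Coven, Hedlund, & Rhodes, 1979; Rhodes, 1984).

Methods for finding factors were given by Ma, Qi and Tian (2013), by Tian, Zhang, Ye and Qi (2018), and, with the semi-tensor product, by Zhong and Lin (2019). Uniqueness has been studied for cascades of a special type (Tian, Zhang, & Qi, 2019). To our knowledge, the relation between two arbitrary factorizations has not been determined, nor has it been shown that the number of indecomposable factors is well defined.

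In this paper, we settle these questions for all binary nonsingular registers with one additive input. First, we prove that arbitrary logical coordinate transformations reveal no invariant partitions beyond those given by the $*$-product. This yields a nonlinear pole-zero cancellation theorem. Next, we find all solutions of $g_1*h_1=g_2*h_2$ in characteristic functions of such registers. Then we deduce the uniqueness theorem for complete factorizations. The last two results are analogues of the two theorems of Ritt (1922) on the composition of polynomials. Their formulation, and the induction that derives uniqueness, follow his model.

Section 2 fixes the notation and states the problem. Section 3 treats the decomposition with respect to outputs. Section 4 compares two decompositions, and Section 5 proves uniqueness. Section 6 concludes the paper.

## 2. Preliminaries and Problem Statement

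All arithmetic on bits is over $\mathbb F_2$. Sequences are indexed by $\mathbb Z$, and $e_i$ is the sequence with a single 1 at position $i$. Let $\mathcal F$ be the ring of logical functions of finitely many of the variables $x_i$, written in algebraic normal form. Let $\sigma$ be the shift $x_i\mapsto x_{i+1}$. For $P,h\in\mathcal F$, define the sequence $P[x]$ and the product $P*h$ by
$$P[x]_t=(\sigma^tP)(x),\qquad (P*h)[x]=P[h[x]].$$
Put $\mathcal F(h)=\{P*h: P\in\mathcal F\}$ and $D_iP(x)=P(x+e_i)+P(x)$.

The *window* of a nonconstant $P$ is the smallest interval $[i,j]$ containing the indices of its variables. Its *width* is $j-i$, and $D_iP$ and $D_jP$ are its *end derivatives*. The *span* of $P$ is the largest width of a monomial of $P$. Affine functions, including constants, have span 0. All other functions are called *nonlinear*.

The ring $\Lambda=\mathbb F_2[\sigma,\sigma^{-1}]$ acts on $\mathcal F$, and on sequences by $(\sigma v)_t=v_{t+1}$. We identify $C\in\Lambda$ with the linear function $Cx_0$. The least and greatest exponents of $C\ne0$ are $\operatorname{ord}C$ and $\deg C$. Multiplication by $C\ne0$ preserves the span and turns a window $[i,j]$ into $[i+\operatorname{ord}C,\ j+\deg C]$.

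**Definition 1.** A *register function of length* $n\ge1$ is a function $f=x_0+F(x_1,\dots,x_{n-1})+x_n$. The register functions of length 0 are $x_0$ and $x_0+1$.

Given $f$ of length $n\ge1$ and functions $c=(c_1,\dots,c_\ell)$ of $x_0,\dots,x_{n-1}$, consider the BCN
$$x_{t+n}=x_t+F(x_{t+1},\dots,x_{t+n-1})+u_t,\qquad y(t)=c(x_t,\dots,x_{t+n-1}). \tag{1}$$
Its state at time $t$ is $(x_t,\dots,x_{t+n-1})$. We denote it by $\Sigma(f,c)$, or by $\Sigma(f)$ when the outputs are ignored. Both transition maps are permutations, and the two-sided trajectories are the solutions of $f[x]=u$.

A BCN is *decomposable with respect to outputs of order* $d$ if a bijection of its state set brings it to the form
$$z^{[1]}(t+1)=F_1(z^{[1]}(t),u_t),\quad z^{[2]}(t+1)=F_2(z(t),u_t),\quad y(t)=\hat c(z^{[1]}(t)), \tag{2}$$
where $z^{[2]}$ has $d$ bits. It is *undecomposable* if only $d=0$ is possible.

A partition of the states is *perfect* if each transition map sends every block into a block. It is *concolorous* if the output is constant on each block. A CC-PEVP is a concolorous perfect partition with blocks of equal size.

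**Proposition 1** (Zou & Zhu, 2014). *A BCN has a decomposition (2) of order $d$ if and only if it has a CC-PEVP with blocks of size $2^d$. The blocks are the level sets of $z^{[1]}$.*

Two states are *indistinguishable* if they give the same outputs under every input sequence. The resulting partition $\mathcal C$ is the coarsest concolorous perfect partition. The BCN is *observable* if all blocks of $\mathcal C$ are singletons.

A register function of positive length is *indecomposable* if it is not a product of two register functions of positive length. A product of indecomposable register functions is a *complete factorization*. Our problem is to find all perfect partitions of (1) and all relations between the complete factorizations of $f$.

We shall often use the following identity. Let $m\ge\max(\operatorname{span}P,1)$. Suppose that $\delta$ vanishes at positive positions, $\varepsilon$ vanishes below position $m$, and $\delta_0=\varepsilon_m=1$. Then
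$$P(x+\delta+\varepsilon)+P(x+\delta)+P(x+\varepsilon)+P(x)=D_0D_mP(x). \tag{3}$$
Indeed, only monomials with window $[0,m]$ contribute to either side. The result depends only on $x_1,\dots,x_{m-1}$, and it is zero if $m>\operatorname{span}P$.

**Lemma 1.** *Let $h$ be a register function of length $d$, and let $P$ be nonconstant with window $[i,j]$.*

*(a) For each sequence $z$, the equation $h[x]=z$ has exactly one solution with prescribed values at $d$ consecutive positions. In particular, $h$ can be cancelled on the right of a product.*

*(b) $P*h$ has window $[i,j+d]$ and end derivatives $(D_iP)*h$ and $(D_jP)*h$.*

*(c) The span of $P*h$ is $\operatorname{span}P+d$ if $P$ is nonlinear, and $\operatorname{span}h$ if $P$ is affine.*

*(d) $P\in\mathcal F(h)$ if and only if $P(x)=P(\tilde x)$ whenever $h[x]=h[\tilde x]$.*

**Proof.** For (a), solve the recursion in both directions. Flipping $x_k$ changes $h[x]$ at positions $k-d$ and $k$, and nowhere outside $[k-d,k]$. This gives (b).

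For $m\ge1$, flips of $x_0$ and $x_{m+d}$ change disjoint sets of entries of $h[x]$. If $m\ge\operatorname{span}P$, then (3) gives $D_0D_{m+d}(\sigma^tP*h)=(D_0D_m\sigma^tP)*h$ for all $t$. This proves (c) for nonlinear $P$. The affine case was noted above.

Necessity in (d) is clear. For sufficiency, evaluate $P$ at the solution $\tilde x$ of $h[\tilde x]=h[x]$ that vanishes at positions $i,\dots,i+d-1$. Its entries on $[i,j]$ depend on finitely many entries of $h[x]$. ∎

A register function $h$ is a *right factor* of $f$ if $f\in\mathcal F(h)$. By (b), we then have $f=g*h$ with $g$ a register function, and the lengths add.

## 3. An algebraic condition for the decomposability with respect to outputs

We begin with an analogue of Lüroth's theorem.

**Lemma 2.** *Let $\mathcal V=\sigma\mathcal V$ be a subring of $\mathcal F$ that contains 1 and a nonconstant function. If $\mathcal V$ is closed under end derivatives, then $\mathcal V=\mathcal F(h)$ for a register function $h$, which is unique up to adding 1.*

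**Proof.** Choose a nonconstant $h\in\mathcal V$ of least width $d$, shifted to have window $[0,d]$. Its end derivatives are nonzero, and they are constant by minimality. So $h$ is a register function.

Let $P\in\mathcal V$ have window $[i,j]$, so that $j-i\ge d$. Both $D_jP$ and $P+(\sigma^{j-d}h)\,D_jP$ lie in $\mathcal V$ and depend only on $x_i,\dots,x_{j-1}$. Induction on the width gives $P\in\mathcal F(h)$. Uniqueness follows from Lemma 1(b). ∎

Every $\mathcal F(h)$ satisfies these hypotheses, and so does any intersection of such rings that contains a nonconstant function. Hence a set of functions, not all constant, lies in a smallest ring $\mathcal F(h)$. We call $h$ its *greatest common right factor*, written $\operatorname{gcrf}$.

For a right factor $h$ of $f$ of length $d$, let $\mathcal S_h$ be the partition of the states into the level sets of
$$\pi_h(x_0,\dots,x_{n-1})=(h[x]_0,\dots,h[x]_{n-d-1}). \tag{4}$$

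**Theorem 1.** *Consider BCN (1).*

*(i) Its perfect partitions are exactly the partitions $\mathcal S_h$, where $h$ is a right factor of $f$. If $h$ has length $d$, every block has size $2^d$. Moreover, $\mathcal S_h$ refines $\mathcal S_{h'}$ if and only if $\mathcal F(h')\subset\mathcal F(h)$.*

*(ii) Let $h=\operatorname{gcrf}(f,c_1,\dots,c_\ell)$ have length $d$, and write $f=g*h$ and $c_i=\hat c_i*h$. The maximum order of a decomposition with respect to outputs is $d$, and $\mathcal S_h=\mathcal C$ is the only CC-PEVP of that order. It is realized by*
$$z^{[1]}=\pi_h(x_0,\dots,x_{n-1}),\qquad z^{[2]}=(x_0,\dots,x_{d-1}).$$
*The $z^{[1]}$-subsystem is the observable register $\Sigma(g,\hat c)$, understood as a single state when $d=n$.*

*(iii) BCN (1) is observable if and only if it is undecomposable with respect to outputs.*

**Proof.** Let $f=g*h$. The map $x\mapsto h[x]$ takes trajectories of $\Sigma(f)$ to trajectories of $\Sigma(g)$ with the same input, so $\mathcal S_h$ is perfect. By Lemma 1(a), the displayed coordinates define a bijection, so the blocks have size $2^d$. By Lemma 1(b), a function of the state is constant on these blocks exactly when it lies in $\mathcal F(h)$. This gives the assertion on refinement, the case where $h'$ has length $n$ being trivial.

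Conversely, let $\mathcal S$ be a perfect partition. The transition maps are permutations of a finite set, so their inverses also send blocks into blocks. Call two sequences *related* if they have the same input and their states lie in a common block at one time, hence at all times. Let $\mathcal V$ consist of the functions that agree on all related pairs. It is a shift-invariant ring containing 1 and $f$.

Take $P\in\mathcal V$ with window $[i,j]$ and a related pair. In both sequences, flip the input $u_{j-n}$ and keep all entries before position $j$. The new sequences are related, and $x_j$ has been flipped in both. Thus $D_jP\in\mathcal V$. Flipping $u_i$ and keeping all entries after position $i$ shows in the same way that $D_iP\in\mathcal V$.

By Lemma 2, $\mathcal V=\mathcal F(h)$ for a right factor $h$ of $f$. A function of the state lies in $\mathcal V$ exactly when it is constant on the blocks of $\mathcal S$. Hence $\mathcal S=\mathcal S_h$, which proves (i).

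The partition $\mathcal S_h$ is concolorous exactly when every $c_i$ lies in $\mathcal F(h)$. So the coarsest concolorous one, which is $\mathcal C$, comes from the greatest common right factor. Proposition 1 now gives (ii) and (iii). ∎

**Remark 1.** Equality of the block sizes also follows from the standard fact on block systems of transitive permutation groups. The additional content of Theorem 1 is that every quotient is a register, obtained by sliding one function along the state.

**Example 1.** Let $h=x_0+x_1$, $f=(x_0+x_1x_2+x_3)*h$ and $c=x_0+x_2=(x_0+x_1)*h$. A common right factor has length at most 2, the width of $c$. Length 2 is impossible, since both factors of $f$ would then be affine. So $\operatorname{gcrf}(f,c)=h$. In the coordinates $z=(x_0+x_1,\ x_1+x_2,\ x_2+x_3,\ x_0)$, the network becomes
$$z_1^+=z_2,\quad z_2^+=z_3,\quad z_3^+=z_1+z_2z_3+u,\quad z_4^+=z_4+z_1,\quad y=z_1+z_2.$$

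## 4. Comparing two decompositions

Consider an identity between register functions
$$f=g_1*h_1=g_2*h_2, \tag{5}$$
where $g_i$ has length $s_i$, $h_i$ has length $d_i=n-s_i$, and $1\le s_1\le s_2$. Call it *reduced* if $\mathcal F(h_1)\cap\mathcal F(h_2)=\mathcal F(f)$. In that case $d_1\ge d_2\ge1$.

If neither of $\mathcal F(h_1)$ and $\mathcal F(h_2)$ contains the other, a reduced identity is obtained by replacing $f$ with the generator of their intersection. So it suffices to treat reduced identities.

**Theorem 2.** *Suppose that (5) is reduced. Then $g_1=A+\gamma$ is affine, with $A\in\mathbb F_2[\sigma]$ and $\gamma\in\mathbb F_2$. The function $w=\operatorname{gcrf}(h_1,h_2)$ has length $d_2-s_1$, and*
$$h_2=Aw+\gamma',\qquad h_1=Cw+P*h_2,\qquad g_2=C+AP+\gamma'' \tag{6}$$
*for some $P\in\mathcal F$, constants $\gamma',\gamma''$, and a polynomial $C$ coprime to $A$.*

We first describe the idea. An input bit can be flipped by changing either the past or the future of a trajectory. For a nonlinear register, a change of the past and a change of the future do not superpose. Over a certain range, the error can be computed from either side of (5), so it depends on the input alone. This forces a group law and makes $g_1$ quadratic. At the first step beyond that range we obtain a contradiction.

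Outputs play no part in this section, and we write $y=h_1[x]$, $z=h_2[x]$ and $u=f[x]$. Two sequences $x,\tilde x$ with the same $z$ are called *twins*, and we put $\eta=y+\tilde y$.

Let $T_j^+$ flip $z_j$ while keeping $x$ at the positions below $j+d_2$. Let $T_j^-$ flip $z_j$ while keeping $x$ at the positions above $j$. Applied to both members of a pair, these maps take twins to twins. For $j\ge1$, the maps $T_0^-$ and $T_j^+$ commute by Lemma 1(a), since both keep $x_1,\dots,x_{d_2}$.

### 4.1 Reduction to quadratic functions

The next lemma is known from the theory of concentric groups (Glauberman, 1971; Marušič & Nedela, 2001). We include a proof.

**Lemma 3.** *Let $\tau_i=a^i\tau_0a^{-i}$, $i\in\mathbb Z$, be involutions in a group. Put $K[i,j]=\langle\tau_i,\dots,\tau_j\rangle$, which is trivial for $j<i$, and $\omega_k=\tau_0\tau_k\tau_0\tau_k$. Assume that $|K[0,k]|=2^{k+1}$ for $0\le k<N$, and that the least $k\ge1$ with $\omega_k\ne1$ is $k_0<N$. Let $R=N-k_0$. Then $\omega_k\in K[R,k-R]$ for $0<k<N$.*

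**Proof.** In a group generated by at most $N$ consecutive $\tau_i$, each element has a unique normal form as a product of generators with increasing indices. The subgroups $K[0,k-1]$ and $K[1,k]$ have index 2 in $K[0,k]$. Hence $\omega_k$ lies in their intersection $K[1,k-1]$. This settles $R=1$.

Let $R\ge2$, assume the lemma for $N-1$, and put $m=N-1$. Then $\omega_k\in Z:=K[R-1,k_0-1]$ for $0<k<m$. Also $k_0\ge2R-2\ge R$, because $\omega_{k_0}\ne1$. Generators at distance less than $k_0$ commute, so $Z$ is central in $K[0,m-1]$. Write $\chi_i=a^i\omega_{k_0}a^{-i}$. For $0\le i\le R-1$, these are distinct nontrivial elements of $K[0,m-1]$. They lie in $Z$ when $i\le R-2$.

Let $k_0\le k<m$, and let $\lambda_k$ be the exponent of $\tau_{R-1}$ in $\omega_k$. Then $\tau_m\omega_k\tau_m=\omega_k\chi_{R-1}^{\lambda_k}$. The elements $\tau_k$ and $\tau_m$ commute, and so do their conjugates $\omega_k\tau_k$ and $\omega_m\tau_m$ under $\tau_0$. Writing this out and cancelling $\omega_k$ gives
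$$\omega_m^{-1}\tau_k\omega_m\tau_k=\chi_{R-1}^{\lambda_k}. \tag{7}$$

Suppose that $\omega_m=\tau_\mu\theta$ with $1\le\mu<R$ and $\theta\in K[\mu+1,m-1]$. If $\mu\le R-2$, take $k=k_0+\mu$. Then $\tau_k$ commutes with $\theta$, and the left side of (7) is $\theta^{-1}\chi_\mu\theta=\chi_\mu$, which is impossible. If $\mu=R-1$, then $\omega_m$ lies in the elementary abelian group $K[R-1,m-1]$. Since $(\omega_m\tau_m)^2=1$, it commutes with $\tau_m$. This is also impossible, because $\theta$ commutes with $\tau_m$ and $\tau_{R-1}$ does not.

Thus $\omega_m\in K[R,m-1]$. It commutes with each $\tau_k$ in (7), so all $\lambda_k$ vanish. This proves the lower bound $R$ on the indices. Reversing the order of the generators gives the upper bound $k-R$. ∎

Let $g$ be a register function of length $s\ge1$ with linear part $A$. If $g$ is nonlinear, let $r$ be its span, and let $p$ and $q=s-p'$ be the least and greatest indices in its nonlinear monomials. Thus $p,p'\ge1$.

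Fix $k\ge1$ and a sequence $y$. There are unique sequences $\delta$, vanishing at positive positions, and $\varepsilon$, vanishing below position $s-k$, such that
$$g[y+\delta]=g[y]+e_0,\qquad g[y+\varepsilon]=g[y]+e_{-k}.$$
They satisfy $\delta_0=\varepsilon_{s-k}=1$. Define
$$\Phi_k^g(y)=g[y+\delta+\varepsilon]+g[y]+e_0+e_{-k}. \tag{8}$$
This is the second difference of $g[y]$ along $\delta$ and $\varepsilon$. Each of its entries depends on finitely many entries of $y$.

If $g$ is affine, then $\Phi_k^g=0$. Otherwise only the nonlinear monomials contribute, so $\Phi_k^g$ is supported in $[p'-k,-p]$. By (3), it is zero for $k<s-r$, and it equals $D_0D_r\,g[y]\not\equiv0$ for $k=s-r$.

Let $\delta^\circ,\varepsilon^\circ$ be the sequences formed with $A$ in place of $g$. They do not depend on $y$. Solving the two recursions shows that
$$\delta_i=\delta_i^\circ\quad(i>-p),\qquad \varepsilon_j=\varepsilon_j^\circ\quad(j<s-k+p'). \tag{9}$$

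Now let $f=g*h$ and $y=h[x]$. By uniqueness, the two perturbations of $x$ defined for $f$ change $y$ by the two perturbations $\delta,\varepsilon$ defined for $g$. If $n-k\ge\max(\operatorname{span}h,1)$, then (3) gives
$$\Phi_k^f(x)=g[y+\delta+\varepsilon+\varphi]+g[y]+e_0+e_{-k},\qquad \varphi=D_0D_{n-k}\,h[x]. \tag{10}$$

We attach the subscript $i$ to the data of $g_i$, and put
$$\rho=\max(\operatorname{span}h_1,\operatorname{span}h_2),\qquad N=n-\rho,\qquad E_i=d_i-\rho.$$

**Lemma 4.** *Suppose that (5) is reduced and $g_1$ is nonlinear.*

*(a) No nonconstant affine function of $y$ is a function of $z$. Moreover, $\rho\ge1$ and $E_1\ge2$.*

*(b) $g_2$ is nonlinear, and $r_1+E_1=r_2+E_2=:R$.*

*(c) If $E_i\ge0$, then $p_i,p_i'\ge R$ and $g_i$ is quadratic.*

**Proof.** (a) Such an affine function would be a function of $u$, and so would equal $P*g_1$ with $P$ nonconstant. This contradicts Lemma 1(c). If both $h_i$ were affine, with linear parts $C_i$, then $C_2y+C_1z$ would be constant, which has just been excluded. So $1\le\rho\le d_1-2$.

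(b) By (10),
$$\Phi_k^f(x)=\Phi_k^{g_1}(y)=\Phi_k^{g_2}(z)\qquad(0<k<N). \tag{11}$$
The first $k$ for which this is not identically zero is $k_0=s_1-r_1<N$. Hence $g_2$ is nonlinear and $s_2-r_2=k_0$. This gives (b), with $R=N-k_0$.

(c) Since (5) is reduced, every entry of (11) is a function of $u$. Let $a$ be the transition map of $\Sigma(f)$ for input 0. Let $\tau_0$ flip the last state bit, and put $\tau_i=a^i\tau_0a^{-i}$. The input word $u_{-k},\dots,u_0$ acts on states as
$$\tau_0^{u_0}\tau_1^{u_{-1}}\cdots\tau_k^{u_{-k}}a^{k+1}.$$
For $k<n$, different words lead from a given state to different states. Hence $|K[0,k]|\ge2^{k+1}$.

Take $0<k<N$ and a trajectory $x$ with $u=0$. Form $\delta$ and $\varepsilon$ for $f$, and set
$$\omega=\tau_1^{\Phi_k^f(x)_{-1}}\cdots\tau_{k-1}^{\Phi_k^f(x)_{-(k-1)}}.$$
This permutation is the same for all such $x$. Let $S$ be the state of $x$ at time 1, and let $S'$ be the state of $x+\delta$ at time $-k$. Adding $\delta$ does not alter the state at time 1, and adding $\varepsilon$ does not alter the state at time $-k$. Following $x+\delta$, $x+\varepsilon$ and $x+\delta+\varepsilon$ between these times gives
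$$S=\tau_0a^{k+1}S',\qquad \tau_kS=\tau_0\,\omega\,\tau_ka^{k+1}S'.$$
Since $S$ is arbitrary, $\omega=\tau_0\tau_k\tau_0\tau_k$.

It follows that $\tau_0$ normalizes $K[1,k]$, and by induction $|K[0,k]|=2^{k+1}$ for $k<N$. The entries of $\Phi_{k_0}^{g_1}$ depend only on $y_1,\dots,y_{r_1-1}$, which take all values on trajectories with $u=0$. So $k_0$ is also the least $k$ with $\omega_k\ne1$. Lemma 3 shows that, when $u=0$, the sequence (11) is supported in $[R-k,-R]$.

Let $E_i\ge0$, so that $s_i\le N$. Drop the subscript $i$, and write $y$ for $h_i[x]$. Choose the greatest $m$ with $D_pD_{p+m}g\ne0$, and take $k=s-m$. The entry of $\Phi_k^g$ at $-p$ is $D_0D_m\sigma^{-p}g$. This is a nonzero function of $y_1,\dots,y_{m-1}$, so it is nonzero on some trajectory with $u=0$. Hence $p\ge R$. The same argument at the index $q$ gives $p'\ge R$. In particular, $p,p'\ge r$.

Suppose that $g$ has monomials of degree at least 3. Let $m\ge2$ be their largest width, and take $k=s-m$. A monomial of $\sigma^tg$ that contributes to (8) has all its indices in $[m-r,r]$. There $\delta$ and $\varepsilon$ do not depend on $y$, by (9). So the quadratic monomials contribute constants.

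By (3), the monomials of higher degree contribute a nonconstant function of $y_1,\dots,y_{m-1}$ for some $t$. But a nonconstant function of $u=g[y]$ has width at least $s$ in $y$. Thus $g$ is quadratic. ∎

### 4.2 Excluding quadratic functions

Keep the assumptions of Lemma 4, and let $g=g_i$ with $E=E_i\ge0$. Write $g=A+Q+\text{const}$ with $Q=\sum_{j<l}b_{jl}x_jx_l$, and put
$$\beta(X,Y)=\sum_{j<l}b_{jl}(X^jY^l+X^lY^j),\qquad G=\sum_l b_{pl}\sigma^{l-p},\qquad G'=\sum_j b_{jq}\sigma^{j-q}.$$
Both $G$ and $G'$ are nonzero. The exponents of $G$ are positive, and those of $G'$ are negative.

Any polynomial $\sum\beta_{jl}X^jY^l$ defines a bilinear map on sequences, whose value at $(v,v')$ has entries $\sum\beta_{jl}v_{t+j}v'_{t+l}$. Let $B$ be the map defined by $\beta$. Then $Q[v+v']=Q[v]+Q[v']+B(v,v')$ and $\Phi_k^g=B(\delta,\varepsilon)$. One more step of the recursions that gave (9) yields
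$$\delta_{-p}=\delta_{-p}^\circ+(Gy)_0,\qquad \varepsilon_{s-k+p'}=\varepsilon_{s-k+p'}^\circ+(G'y)_{s-k}. \tag{12}$$

The products $\delta_j\varepsilon_l$ in $B(\delta,\varepsilon)$ have $j\le0$, $l\ge s-k$ and $|j-l|\le r$. Since $p,p'\ge R$, it follows that $\Phi_k^g=B(\delta^\circ,\varepsilon^\circ)$ for $k<N$. For $k=N$ we have $s-k=-E$, and only the products $\delta_{-R}\varepsilon_{-E}$ and $\delta_0\varepsilon_r$ can depend on $y$. Therefore
$$\Phi_N^g(y)_t=\kappa_t^\circ+\kappa_t(Gy)_0+\kappa_t'(G'y)_{-E}, \tag{13}$$
where the coefficients are constants. If $p,p'>R$, then $\kappa_t=\kappa_t'=0$.

Put $\varphi=D_0D_\rho\,h_1[x]$ and $\psi=D_0D_\rho\,h_2[x]$. These sequences depend only on $x_1,\dots,x_{\rho-1}$. They are supported in the open intervals $(-E_1,0)$ and $(-E_2,0)$ respectively, and they are not both identically zero. For $g=g_1$ and $k=N$, equation (10) becomes
$$\Phi_N^f(x)=A\varphi+Q[\varphi]+B(\varphi,\ y+\delta^\circ+\varepsilon^\circ)+\Phi_N^g(y). \tag{14}$$
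Here $B(\varphi,\cdot)$ reads only the positions in $(-R,r)$, where (9) applies. If $E_2\ge0$, the same formula holds for $g_2$, with $z$ and $\psi$ in place of $y$ and $\varphi$.

**Lemma 5.** *Under the assumptions of Lemma 4, the case $\rho>d_2$ is impossible.*

**Proof.** We omit the subscript from the data of $g_1$, and put $d'=d_1-d_2$. A flip of $z$ changes $u$ in the same way for two twins. The map $T_0^-$ changes $y_0$ and no later entry of $y$. The map $T_j^+$ changes $y_{j-d'}$ and no earlier entry. The computation behind (9) and (12), applied to both twins, gives two rules:

- $T_0^-$ keeps $\eta_i$ for $i>-p$ and adds $(G\eta)_0$ to $\eta_{-p}$.
- $T_j^+$ keeps $\eta_i$ for $i<j-d'+p'$ and adds $(G'\eta)_{j-d'}$ to $\eta_{j-d'+p'}$.

We claim that
$$p'\ge d'+\deg G. \tag{15}$$
Otherwise $j=d'+\deg G-p'\ge1$. The map $T_j^+$ commutes with $T_0^-$ and never changes $\eta_{-p}$. By the first rule, it therefore keeps $(G\eta)_0$. By the second rule, it adds $(G'\eta)_{j-d'}$ to $(G\eta)_0$. Thus $(G'\eta)_{j-d'}=0$ for all twins, contrary to Lemmas 1(d) and 4(a). This proves (15).

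Since $\rho>\operatorname{span}h_2$, the left side of (14) equals $\Phi_N^{g_2}(z)$. At a position $t<-s$, all terms on the right except $A\varphi$ vanish, because $t+q<-E$. These equations determine the entries of $\varphi$ one after another as functions of $z$. By Lemma 1(b), $\varphi$ depends only on finitely many $z_j$, all with $j\ge1$.

Fix values of these $z_j$ for which $\varphi\ne0$, and let $l\in(-E,0)$ be the first nonzero position of $\varphi$. Add the equations (14) at $t=l-q$ for two twins having these values. Since $B(\varphi,\eta)_t=(G'\eta)_l$, equation (13) gives
$$(\Omega\eta)_0=0,\qquad \Omega=\sigma^lG'+\kappa_t'\sigma^{-E}G'+\kappa_tG.$$
The exponent $l+\deg G'$ occurs only in the first summand, so $\Omega\ne0$. Also $\deg\Omega\le\deg G$.

Any pair of twins can be brought to the chosen values by maps $T_j^+$ with $j\ge1$. By (15), these maps keep $\eta_i$ for $i\le\deg G$. Hence $(\Omega\eta)_0=0$ for all twins, which again contradicts Lemmas 1(d) and 4(a). ∎

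**Lemma 6.** *Under the assumptions of Lemma 4, the case $\rho\le d_2$ is impossible.*

**Proof.** Now both $g_i$ are quadratic. In this proof, put $p=\min(p_1,p_2)$ and $p'=\min(p_1',p_2')$.

*Step 1: a short linear combination of $h_1$ and $h_2$.* By Lemma 4(a), the module $M=\Lambda h_1+\Lambda h_2$ is free of rank 2, and its nonzero elements are nonconstant. By (5),
$$L:=A_1h_1+A_2h_2=Q_1*h_1+Q_2*h_2+\text{const}.$$
So $L$ has window $[p,n-p']$, and both of its end derivatives are nonzero elements of $M$, by Lemma 1(b). Since $\operatorname{span}L\le\rho$, the function $D_pL$ has width less than $\rho$.

The elements of $M$ of span less than $\rho$ thus form a nonzero proper submodule, and the quotient is torsion-free. As $\Lambda$ is a principal ideal domain, this submodule is generated by one element
$$w=Uh_1+Vh_2,$$
with $U,V$ coprime. The width of $w$ is less than $\rho$, and it is the least width of a nonzero element of $M$. Both $U$ and $V$ are nonzero, because $d_i\ge\rho$. Shift $w$ so that $\operatorname{ord}V=0$.

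Put $A=A_1V+A_2U$. Then $A_1w=UL+Ah_2$ and $A_2w=VL+Ah_1$. Suppose that $A=0$ or $\operatorname{ord}A\ge\operatorname{ord}U+p$. The first identity then shows that the left end derivative of $w$ is $\sigma^{\operatorname{ord}U}D_pL$ plus a constant. This gives a nonzero element of $M$ narrower than $w$, a contradiction. The same reasoning at both ends of both identities gives $A\ne0$ and
$$\operatorname{ord}A<p+\min(0,\operatorname{ord}U),\qquad \deg A>\max(s_1+\deg V,\ s_2+\deg U)-p'. \tag{16}$$
Hence the end derivatives of $A_1w$ are those of $Ah_2$, which equal 1. So $w$ is a shift of a register function, and the map $x\mapsto w[x]$ is onto.

*Step 2: the equation for the second derivative.* Since $\operatorname{span}w<\rho$, we have $U\varphi+V\psi=0$. By coprimality, $\varphi=V\nu$ and $\psi=U\nu$ for a finitely supported sequence $\nu=\nu(x)$, which is nonzero for some $x$. The two forms of (14) give
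$$\begin{aligned}
&A\nu+Q_1[V\nu]+Q_2[U\nu]+B_1(V\nu,\ y+\delta_1^\circ+\varepsilon_1^\circ)+B_2(U\nu,\ z+\delta_2^\circ+\varepsilon_2^\circ)\\
&\qquad=\Phi_N^{g_1}(y)+\Phi_N^{g_2}(z).
\end{aligned} \tag{17}$$
All terms other than $A\nu$ are supported in $[p'-N,-p]$, so $A\nu$ is too.

Take $\nu\ne0$, with first and last nonzero positions $l_-$ and $l_+$. The supports of $V\nu$ and $A\nu$ give
$$\deg V-E_1<l_-\le l_+<0,\qquad \operatorname{ord}A\ge p+l_+,\qquad \deg A\le l_-+N-p'.$$
Define $W=r_1+\deg V$, $\alpha=\operatorname{ord}A$ and $\alpha'=s_1+\deg V-\deg A$. Using $p,p'\ge R=r_1+E_1$ and (16), we obtain
$$W<R,\qquad W<\alpha<p,\qquad W<\alpha'<p'. \tag{18}$$
In particular, $H_1=A_1V$ and $H_2=A_2U$ both have order 0 and have the same degree. It follows that $\operatorname{ord}U=0$ and $r_2+\deg U=W$.

*Step 3: comparison of the quadratic parts.* Work in the domain $\mathbb F_2[[X,Y^{-1}]][Y]$. Give $X^jY^l$ the weight $j-l$, and let $\operatorname{wt}$ be the least weight of a monomial in a series. For the perturbations defined by $A_i$ and $k$, we have
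$$\sum_j\delta^\circ_{-j}X^j=\frac1{A_i(X)},\qquad \sum_j\varepsilon^\circ_{-j}Y^j=\frac{Y^k}{A_i(Y)}.$$
For $0<k<N$, the entry of $\Phi_k^{g_i}$ at $-t$ is therefore the coefficient of $X^tY^{t-k}$ in $\beta_i/(A_i(X)A_i(Y))$. Both of these series have weight $k_0>0$. By (11), they agree in all weights below $N$.

Multiply their sum by $H_1(X)H_1(Y)$, which has weight $-(s_1+\deg V)$. The result is
$$\operatorname{wt}(\Gamma_1+\Gamma_2\Theta)\ge R-W, \tag{19}$$
where $\Gamma_1=\beta_1V(X)V(Y)$, $\Gamma_2=\beta_2U(X)U(Y)$ and
$$\Theta=\frac{H_1(X)H_1(Y)}{H_2(X)H_2(Y)}=(1+X^\alpha+\cdots)(1+Y^{-\alpha'}+\cdots).$$

Here $\operatorname{wt}\Gamma_2=-W$ and $\operatorname{wt}(\Theta+1)=\min(\alpha,\alpha')$. By (18) and (19), every monomial of $\Gamma_1+\Gamma_2$ has positive weight. This polynomial is symmetric in $X$ and $Y$, so it is zero. Now (19) gives $\min(\alpha,\alpha')\ge R$, and (18) gives $p,p'>R$. By (13), the right side of (17) does not depend on $x$.

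Since $\Gamma_1=\Gamma_2$ and $U,V$ are coprime, there is a nonzero polynomial $\beta_0$ with
$$\beta_1=\beta_0U(X)U(Y),\qquad \beta_2=\beta_0V(X)V(Y).$$
Its bilinear map $B_0$ satisfies $B_1(V\nu,y)+B_2(U\nu,z)=B_0(UV\nu,w[x])$.

*Step 4: flipping one entry of $w[x]$.* For sequences $\nu$ and $v$, define
$$\begin{aligned}
\Psi(\nu,v)={}&A\nu+Q_1[V\nu]+Q_2[U\nu]+B_1(V\nu,\delta_1^\circ+\varepsilon_1^\circ)\\
&+B_2(U\nu,\delta_2^\circ+\varepsilon_2^\circ)+B_0(UV\nu,v).
\end{aligned}$$
We have shown that $\Psi(\nu(x),w[x])$ does not depend on $x$.

By (16), all terms of $\Psi_t$ other than $(A\nu)_t$ involve only entries $\nu_{t+j}$ with $\operatorname{ord}A<j<\deg A$. Let $\nu\ne\nu'$ be finitely supported. Looking at their first and last differences, we see that $\Psi(\nu,v)+\Psi(\nu',v)$ has two nonzero entries at distance at least $\deg A-\operatorname{ord}A$. This distance exceeds $q_1-p_1$.

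Fix $x$ with $\nu=\nu(x)\ne0$. For any $l$, Step 1 provides $x'$ with $w[x']=w[x]+e_l$. Then
$$\Psi(\nu(x'),w[x'])+\Psi(\nu,w[x'])=B_0(UV\nu,e_l).$$
The exponents of $Y$ in $\beta_0$ lie in $[p_1,q_1]$, so the right side is supported in $[l-q_1,l-p_1]$. Hence $\nu(x')=\nu$, and $B_0(UV\nu,e_l)=0$ for every $l$.

Let $C(X)\ne0$ be the coefficient of some $Y^j$ in $\beta_0$. The entry at $l-j$ of the last equation says that $(CUV\nu)_{l-j}=0$. Thus $CUV\nu=0$, which is impossible for a nonzero finitely supported $\nu$. ∎

### 4.3 The affine case

**Proof of Theorem 2.** By Lemmas 5 and 6, $g_1=A+\gamma$ is affine. Put $d=d_2$, and take all congruences modulo the additive group $\mathcal F(h_2)$.

We have $Ch_1\equiv0$ if and only if $A$ divides $C$. Indeed, $Ah_1\equiv0$. If $C\ne0$ is a polynomial of degree less than $s_1$, then $Ch_1$ has width less than $n$, so it cannot lie in $\mathcal F(h_1)\cap\mathcal F(h_2)=\mathcal F(f)$.

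Twins satisfy $A\eta=0$, so $\eta$ is determined by its restriction to a half-line. Hence no map $T_j^\pm$ changes $\eta$. Given $x$, let $x^\circ$ agree with $x$ at positions $0,\dots,d-1$ and satisfy $h_2[x^\circ]=0$. On any finite interval, $x^\circ$ is obtained from $x$ by finitely many maps $T_j^+$ with $j\ge0$ and $T_j^-$ with $j<0$. Therefore $h_1[x]+h_1[x^\circ]$ is the same for twins. By Lemma 1(d), every $Ch_1$ is congruent to a function of $x_0,\dots,x_{d-1}$.

Let $\mathcal W$ be the space of all functions of $x_0,\dots,x_{d-1}$ that are congruent to some $Ch_1$. Only its constants lie in $\mathcal F(h_2)$. So $\mathcal W$ modulo constants is isomorphic to $\Lambda/(A)$ and has dimension $s_1$. For each $v\in\mathcal W$, Lemma 1(b) gives
$$\sigma v=v'+\lambda h_2\qquad\text{with } v'\in\mathcal W,\ \lambda\in\mathbb F_2. \tag{20}$$
If the last variable of $v$ is $x_{d-1}$, then $\lambda=1$ and $D_{d-1}v=1$. Otherwise $\sigma v\in\mathcal W$. By shifting, every nonconstant element of $\mathcal W$ has right end derivative 1.

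Choose a nonconstant $w\in\mathcal W$ whose last index $l$ is least. Eliminating last variables shows that $w,\sigma w,\dots,\sigma^{d-1-l}w$ is a basis of $\mathcal W$ modulo constants. Thus $l=d-s_1$, and the class of $w$ generates the module $\Lambda/(A)$.

Equation (20) with $v=\sigma^{s_1-1}w$ gives $h_2=A'w+\gamma'$ for a polynomial $A'$ of degree $s_1$. Since $A'$ annihilates that module, $A'=A$. Comparing windows and end derivatives shows that $w$ is a register function of length $d-s_1$.

Finally, $h_1=Cw+P*h_2$ for a polynomial $C$, which is coprime to $A$ because the class of $h_1$ is also a generator. Both $h_i$ lie in $\mathcal F(w)$, and $w\in\Lambda h_1+\mathcal F(h_2)$. Hence $w=\operatorname{gcrf}(h_1,h_2)$. Substituting into (5) and cancelling $h_2$ gives the formula for $g_2$. Replacing $w$ by $w+1$ changes only constant terms. ∎

## 5. Uniqueness of the complete factorization

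We use two moves on adjacent factors of a complete factorization. A *complementation* replaces $g*h$ by $(g*(x_0+1))*(h+1)$. It negates the signal passed between two registers. An *exchange* replaces one side of
$$(A+\gamma)*\big(C+P*(A+\gamma')\big)=(C+AP+\gamma'')*(A+\gamma') \tag{21}$$
by the other. Here $A,C\in\mathbb F_2[\sigma]$, $P\in\mathcal F$, $\gamma''=\gamma+C(1)\gamma'$, and all four factors are indecomposable register functions. Identity (21) follows by expanding both sides. The next theorem shows that no other relation is needed.

**Theorem 3.** *Let $f$ be a register function of positive length.*

*(i) Let $h_1,h_2$ be right factors of $f$, and let $h$ be a register function with $\mathcal F(h)=\mathcal F(h_1)\cap\mathcal F(h_2)$. Then*
$$\operatorname{length}h+\operatorname{length}\operatorname{gcrf}(h_1,h_2)=\operatorname{length}h_1+\operatorname{length}h_2.$$
*In particular, the perfect partitions of $\Sigma(f)$ form a modular lattice.*

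*(ii) Any two complete factorizations of $f$ are connected by finitely many complementations and exchanges.*

*(iii) The number of factors, the multiset of the linear parts of the affine factors, and the ordered list of the lengths of the nonlinear factors depend only on $f$. If one complete factorization has no affine factor, it is unique up to complementations.*

**Proof.** (i) The formula is clear if one of the two rings contains the other. Otherwise apply Theorem 2 with $h$ in place of $f$. By Theorem 1, the length is then a strictly increasing valuation on the lattice of perfect partitions, which implies modularity.

(ii) We use induction on the length, and may assume that $f$ is decomposable. Write the two factorizations as $g_1*h_1$ and $g_2*h_2$, where $g_i$ is the first factor and $s_1\le s_2$. Since $g_i$ is indecomposable, no ring $\mathcal F(h)$ lies strictly between $\mathcal F(f)$ and $\mathcal F(h_i)$.

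If $\mathcal F(h_1)=\mathcal F(h_2)$, then at most one complementation makes $h_1=h_2$. Cancellation gives $g_1=g_2$, and the induction hypothesis applies.

Otherwise the identity is reduced. Put $w=\operatorname{gcrf}(h_1,h_2)$, choosing $w=x_0$ if its length is 0, and write $h_i=h_i'*w$. By Theorem 2, the identity $g_1*h_1'=g_2*h_2'$ has the form (21), and both $h_i'$ have positive length.

To see that $h_2'$ is indecomposable, suppose that $\mathcal F(h_2)\subset\mathcal F(h)\subset\mathcal F(w)$. If $\mathcal F(h_1)\subset\mathcal F(h)$, then $\mathcal F(h)=\mathcal F(w)$. If not, then $\mathcal F(h_1)\cap\mathcal F(h)=\mathcal F(f)$ and $\operatorname{gcrf}(h_1,h)=w$. By (i), $h$ and $h_2$ then have equal lengths, so $\mathcal F(h)=\mathcal F(h_2)$. The same argument applies to $h_1'$.

Fix a complete factorization of $w$, empty if $w=x_0$. By induction, the given factorization of each $h_i$ can be changed into $h_i'$ followed by this factorization. One exchange joins the two results.

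(iii) In (21), the two factors other than $A+\gamma$ and $A+\gamma'$ have equal lengths. If $P$ is nonlinear, both are nonlinear. If $P$ is affine, both are affine with the same linear part. Thus exchanges preserve the listed data, and so do complementations. No exchange is possible without an affine factor. ∎

A *block-triangular form* of a BCN is a choice of coordinates $z^{[1]},\dots,z^{[k]}$ in which each $z^{[j]}$ is updated from $u$ and $z^{[1]},\dots,z^{[j]}$. The level sets of the initial segments form a chain of perfect partitions, as in Li and Zhu (2020). We call the form *finest* if this chain is maximal.

**Corollary 1.** *All finest block-triangular forms of $\Sigma(f)$, under arbitrary logical coordinate transformations, have the same number of blocks and the same block dimensions up to order.*

**Proof.** By Theorem 1, a maximal chain comes from a complete factorization of $f$, and the block dimensions are the lengths of the factors. Apply Theorem 3. ∎

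**Example 2.** Take $A=1+\sigma$, $C=1$, $P=x_1x_2+x_3$ and zero constants in (21). We obtain $(x_0+x_1)*h=g*(x_0+x_1)$, where
$$h=x_0+(x_1+x_2)(x_2+x_3)+x_3+x_4,\qquad g=x_0+x_1x_2+x_2x_3+x_3+x_4.$$
Since $g$ has span 1, Lemma 1(c) shows that the left factor in any proper factorization of $g$ is affine. Its linear part would divide both $1+\sigma$ and $1+\sigma^3+\sigma^4$, which are coprime. So $g$ is indecomposable, and by Theorem 3 so is $h$. This five-stage register has finest forms with dimensions $(1,4)$ and $(4,1)$.

**Example 3.** Corollary 1 does not follow from reversibility and controllability alone. Consider the action of the wreath product $\mathrm{Alt}(4)\wr C_2$ on the 32 cosets of $C_3\times C_3$. Let $\theta,\theta'$ be 3-cycles that generate $\mathrm{Alt}(4)$, and let $\iota$ swap the two coordinates. The elements $(1,\theta)\iota$ and $(\theta',1)$ generate the group. Indeed, the square of the first is $(\theta,\theta)$, and the conjugates of the second by its powers generate $\mathrm{Alt}(4)\times1$.

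Using these two elements as transition maps gives a reversible and controllable BCN with five nodes and one input. Its perfect partitions correspond to the subgroups containing $C_3\times C_3$. Both of the chains
$$C_3\times C_3<C_3\wr C_2<\mathrm{Alt}(4)\wr C_2,$$
$$C_3\times C_3<C_3\times\mathrm{Alt}(4)<\mathrm{Alt}(4)^2<\mathrm{Alt}(4)\wr C_2$$
are maximal. For the first, this is because the product action on 16 points is primitive. For the second, it is because $C_3$ is maximal in $\mathrm{Alt}(4)$. The network therefore has finest forms with dimensions $(4,1)$ and $(1,2,2)$.

## 6. Conclusions

For binary nonsingular shift registers with one additive input, the main structural facts of the linear theory hold with arbitrary nonlinear feedback and outputs. Unobservability is the presence of a common right factor, and cancelling the greatest such factor gives the unique CC-PEVP of maximum order. Complete factorizations are unique up to complementation and the explicit exchanges (21). The proofs use both the binary alphabet and nonsingularity. Singular registers and registers with several inputs are not covered.

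## References

Cheng, D., Li, Z., & Qi, H. (2010). Realization of Boolean control networks. *Automatica*, 46.

Coven, E. M., Hedlund, G. A., & Rhodes, F. (1979). The commuting block maps problem. *Transactions of the American Mathematical Society*, 249, 113–138.

Glauberman, G. (1971). Isomorphic subgroups of finite p-groups. I. *Canadian Journal of Mathematics*, 23.

Green, D. H., & Dimond, K. R. (1970). Nonlinear product-feedback shift registers. *Proceedings of the IEE*, 117.

Hartmanis, J., & Stearns, R. E. (1966). *Algebraic Structure Theory of Sequential Machines*. Prentice-Hall.

Li, Y., & Zhu, J. (2020). Cascading decomposition of Boolean control networks: a graph-theoretical method. *Frontiers of Information Technology & Electronic Engineering*, 21.

Liu, M., & Zhu, J. (2026). On observability decomposition of Boolean control networks. arXiv:2611.32526.

Ma, Z., Qi, W.-F., & Tian, T. (2013). On the decomposition of an NFSR into the cascade connection of an NFSR into an LFSR. *Journal of Complexity*, 29.

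Marušič, D., & Nedela, R. (2001). On the point stabilizers of transitive permutation groups with non-self-paired suborbits of length 2. *Journal of Group Theory*, 4.

Mykkeltveit, J., Siu, M.-K., & Tong, P. (1979). On the cycle structure of some nonlinear shift register sequences. *Information and Control*, 43.

Rhodes, F. (1984). The role of the principal part in factorizing block maps. *Mathematical Proceedings of the Cambridge Philosophical Society*, 96.

Ritt, J. F. (1922). Prime and composite polynomials. *Transactions of the American Mathematical Society*, 23, 51–66.

Tian, T., Zhang, J.-M., & Qi, W.-F. (2019). On the uniqueness of a type of cascade connection representations for NFSRs. *Designs, Codes and Cryptography*, 87.

Tian, T., Zhang, J.-M., Ye, C.-D., & Qi, W.-F. (2018). A survey and new results on the decomposition of an NFSR into a cascade connection of two smaller NFSRs. Cryptology ePrint Archive, Paper 2014/536, revised version.

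Zhong, J., & Lin, D. (2019). Decomposition of nonlinear feedback shift registers based on Boolean networks. *Science China Information Sciences*, 62.

Zou, Y., & Zhu, J. (2014). Decomposition with respect to outputs for Boolean control networks. arXiv:1407.2104.
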